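\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip}
\usepackage[margin=3cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\Vdash}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fam}{\mathcal{L}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\PDL}{\mathrm{PDL}}
\newcommand{\REG}{\mathsf{REG}}
\newcommand{\VPL}{\mathsf{VPL}}
\newcommand{\ALL}{\mathsf{ALL}}
\newcommand{\WS}{\mathsf{WS}}
\newcommand{\voc}{\mathsf{voc}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\dia}[1]{\langle #1\rangle}
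\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\lb}{{\triangleleft}}
\newcommand{\rb}{{\triangleright}}

\title{Propositional Dynamic Logic with well-structured programs\\ has Craig Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propositional Dynamic Logic (PDL) has Craig Interpolation, and it loses this property when tests are removed.
We ask what happens when non-regular programs are added.
We prove that PDL with tests has interpolation over every family of program languages that satisfies four closure conditions and in which the residuals of each language are well-quasi-ordered by inclusion.
The instances include regular PDL, for which we obtain a short semantic proof, a logic containing all coverability languages of Petri nets and lossy channel systems, and a decidable non-regular extension of PDL.

Under the closure conditions, the order condition is also necessary in two settings: for families of visibly pushdown languages, and for families that are closed under rational transductions and contain all monotone one-counter languages.
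Among the families that contain the regular languages and are closed under complement, only the regular one gives interpolation.
Context-free and visibly pushdown PDL lack interpolation, and adding further languages as programs cannot restore it.
\end{abstract}

\section{Introduction}

The programs of Propositional Dynamic Logic (PDL)~\cite{FL79} are regular languages over atomic programs and tests.
Many natural properties need more.
For example, let $a$ be a procedure call, $b$ a return, and $W$ the language of words in which no prefix has more returns than calls.
Then $[W]p$ says ``$p$ holds for as long as the current procedure is running'', which no PDL formula expresses.

Borzechowski et al.~\cite{Bor26} proved that PDL has Craig Interpolation: every valid implication $\phi\to\psi$ factors through a formula in the common vocabulary of $\phi$ and $\psi$.
Gattinger~\cite{Gat26} then showed that this fails without tests.
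So interpolation depends on the choice of programs, and one would like to know which property of the programs is responsible.

In this paper we allow arbitrary languages as programs.
We show that, given tests and some closure conditions, it is enough that the residuals of each language are \emph{well-quasi-ordered}.
Regular languages are the special case with finitely many residuals.
The language $W$ has infinitely many, but they form an increasing chain, and we obtain a decidable logic with interpolation that contains $[W]$.
We also prove that the order condition is necessary for visibly pushdown programs, and for families that are closed under rational transductions and contain all monotone one-counter languages.

The resulting boundary is not symmetric.
The program $\{a^nb^m \mid m\le n\}$ belongs to an extension of PDL with interpolation.
If $m\le n$ is replaced by $m\ge n$, $m=n$ or $m\ne n$, then interpolation fails, whatever other languages are added.
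If the program languages include the regular ones and are closed under complement, then only regular PDL has interpolation.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:basics} fixes definitions.
Section~\ref{sec:overview} states the results and outlines the main argument.
Section~\ref{sec:languages} is about formal languages only.
We prove interpolation in Section~\ref{sec:joint} and the negative results in Section~\ref{sec:counter}.
Section~\ref{sec:method} describes the status and the limits of the proofs.

\section{Related Work}\label{sec:related}

The proof in~\cite{Bor26} extracts interpolants from cyclic tableaux, and the method has been extended to PDL with converse~\cite{KTV25}.
It relies on the finite Fischer--Ladner closure, which non-regular programs do not have.
We do not use that result, but obtain it as a special case.
Below PDL, interpolation fails for common knowledge~\cite{Stu09} and for test-free PDL~\cite{Gat26}.
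Our Lemma~\ref{l:least} adapts the two sets of formulas from~\cite{Gat26} to an arbitrary finite automaton.
Other logics have been characterized as least extensions with interpolation~\cite{Cat05,GC09} or with uniform interpolation~\cite{DH00}.

Non-regular PDL goes back to Harel, Pnueli and Stavi~\cite{HPS83}, who showed that context-free programs make it undecidable.
L\"oding, Lutz and Serre~\cite{LLS07} showed that it is decidable when programs are given by visibly pushdown automata.
We know of no earlier interpolation theorem for an extension of PDL by non-regular programs.

The closest result in language theory is due to Czerwi\'nski et al.~\cite{Cze18}.
They show that disjoint languages of well-structured transition systems~\cite{FS01} are, under mild assumptions, separated by a regular language.
From them we borrow the idea of replacing an infinite invariant by a finite basis.
Building a model from inseparable pairs is a standard technique in modal logic~\cite{GM05}.
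One of our counterexamples uses a property of the form ``$\dia{a^n}[b^n]p$ for some $n$''; such mixed modalities are studied in~\cite{BL21}.

\section{Basics}\label{sec:basics}

Every language comes with a finite alphabet.
Each letter has a \emph{sort}, which is \emph{call}, \emph{return} or \emph{internal}.
We need sorts only to include visibly pushdown languages.
A \emph{family} is a class of languages that contains the regular ones and is closed under sort-preserving bijective renaming of letters.

We write $\REG$ for the family of regular languages and $\ALL$ for the family of all languages.
A \emph{visibly pushdown automaton} pushes one symbol on a call, pops one symbol (or notices the empty stack) on a return, and ignores the stack on an internal letter.
It accepts by final state.
The languages of these automata form the family $\VPL$.
The automata can be determinized, and $\VPL$ is effectively closed under Boolean operations, concatenation and sort-preserving letter-to-letter images~\cite{AM04}.

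\begin{definition}
Fix countably infinite sets of proposition letters and of atomic programs of each sort.
For a family $\Fam$, the formulas of $\PDL[\Fam]$ are given by
\[ \phi \ ::=\ \bot \mid p \mid \lnot\phi \mid \phi\land\phi \mid [L]\phi \]
where $L\in\Fam$ and the alphabet of $L$ consists of atomic programs and of \emph{tests} $\tau?$ of previously built formulas $\tau$.
Tests are internal letters.
The subformulas of $[L]\phi$ include these formulas $\tau$.
The vocabulary $\voc(\phi)$ consists of the proposition letters in $\phi$ and the atomic programs in its alphabets, including those inside tests.
\end{definition}

We put $\dia{L}\phi:=\lnot[L]\lnot\phi$.
In a Kripke model $\M$ each atomic program $a$ has a relation $\rel{a}$, and $\rel{\tau?}$ is the identity on the states that satisfy $\tau$.
Words are interpreted by composition.
We have $\M,x\models[L]\phi$ iff $\phi$ holds at every $y$ such that $x\rel{w}y$ for some $w\in L$.
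By Kleene's theorem $\PDL[\REG]$ is ordinary PDL.

As usual, truth depends only on the vocabulary of a formula and is preserved by unravelling a pointed model into a tree.
The \emph{address} of a node in this tree is the word of atomic programs that leads to it from the root.

\begin{definition}
A \emph{dynamic logic} is a set $\Lambda\subseteq\PDL[\ALL]$ that contains $\bot$ and all proposition letters and is closed under $\lnot$, $\land$, and $[L]$ for every regular test-free $L$.
An \emph{interpolant} for a valid implication $\phi\to\psi$ is a formula $\theta$ with $\voc(\theta)\subseteq\voc(\phi)\cap\voc(\psi)$ such that $\phi\to\theta$ and $\theta\to\psi$ are valid.
We say that $\Lambda$ \emph{has interpolation} iff every valid implication in $\Lambda$ has an interpolant in $\Lambda$.
Two logics are \emph{equally expressive} iff each formula of either has an equivalent in the other that uses no additional vocabulary.
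\end{definition}

\begin{definition}
The \emph{$\phi$-type} of a state is the set of subformulas of $\phi$ true at it.
A \emph{$\phi$-trace} is a word $t_0a_1t_1\dots a_nt_n$, with $n\ge0$, of $\phi$-types $t_i$ and atomic programs $a_i\in\voc(\phi)$.
Types count as internal letters.

The trace \emph{refutes} a subformula $[L]\chi$ iff $\chi\notin t_n$ and $L$ contains a word $z_0a_1z_1\dots a_nz_n$ in which each $z_i$ is a possibly empty sequence of tests of formulas from $t_i$.
It is \emph{inconsistent} iff some factor $t_i\dots t_j$ refutes a member of $t_i$.
Let $\Inc_\phi$ be the language of inconsistent $\phi$-traces.
\end{definition}

If the states of a model are labelled with $\phi$-types, then every path along programs from $\voc(\phi)$ has a trace.

\begin{lemma}\label{l:label}
A labelling $\lambda$ by $\phi$-types gives each state its true $\phi$-type iff the following hold.
\begin{enumerate}
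\item[(L1)] A letter $p\in\voc(\phi)$ is true at $x$ iff $p\in\lambda(x)$.
\item[(L2)] No path has an inconsistent trace.
\item[(L3)] Every subformula $[L]\chi\notin\lambda(x)$ is refuted by the trace of some path from $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\lambda$ is correct everywhere about $\chi$ and the tests of $L$.
Then $[L]\chi$ is false at $x$ iff the trace of some path from $x$ refutes it.
Hence the true types satisfy (L1)--(L3).
The converse follows by induction on subformulas: letters are covered by (L1), every type respects the Boolean connectives, and boxes are covered by (L2) and (L3).
\end{proof}

\section{Results and Overview}\label{sec:overview}

The \emph{residuals} of $L$ are the languages $u^{-1}L:=\{v\mid uv\in L\}$.
We order the set $\Res(L)$ of residuals by inclusion.

\begin{definition}
For $n\ge1$, an \emph{$n$-array} in a quasi-order $Q$ is a map $f$ from the strictly increasing $n$-tuples of natural numbers to $Q$.
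It is \emph{bad} iff
\[ f(i_0,\dots,i_{n-1})\not\le f(i_1,\dots,i_n)\quad\text{for all } i_0<\dots<i_n. \]
We call $Q$ a \emph{well-quasi-order (wqo)} iff it has no bad $1$-array, and a \emph{strong wqo} iff it has no bad $n$-array for any $n$.
A language $L$ is a \emph{wqo language} iff $\Res(L)$ is a wqo, and it is \emph{well-structured} iff $\Res(L)$ is a strong wqo.
Let $\WS$ be the family of well-structured languages.
\end{definition}

Every better-quasi-order is a strong wqo, by definition.
We will use that products of two wqos are wqos, and that every subset $X$ of a wqo has a \emph{finite basis}: a finite $X_0\subseteq X$ such that each element of $X$ is above an element of $X_0$.

A \emph{rational transduction} is given by a nondeterministic finite transducer, each of whose transitions reads at most one letter and writes at most one letter.
It is \emph{visible} iff each transition reads a call exactly when it writes a call, and likewise for returns.

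\begin{definition}\label{d:closed}
A family $\Fam$ is \emph{closed} iff it is closed under the following operations.
\begin{enumerate}
\item[(C1)] Binary unions, residuals, and intersection and concatenation (on either side) with regular languages.
\item[(C2)] Visible rational transductions.
\item[(C3)] Universal images $\forall_\pi L:=\{w\mid\pi^{-1}(w)\subseteq L\}$, where $\pi$ is a surjective sort-preserving map on letters.
\item[(C4)] Universal quotients $L/K:=\{u\mid uK\subseteq L\}$, where $L,K\in\Fam$.
\end{enumerate}
\end{definition}

A \emph{monotone one-counter language} is one accepted by final state by a finite automaton with a counter in $\Nats$, initially $0$, in which each transition applies a monotone partial function with upward closed domain.
These functions need not be computable.

\begin{theorem}\label{t:main}
Let $\Fam$ be a closed family.
\begin{enumerate}
\item[(i)] If every member of $\Fam$ is a wqo language, then $\PDL[\Fam]$ has interpolation.
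\item[(ii)] The converse holds if $\Fam\subseteq\VPL$.
It also holds if $\Fam$ is closed under all rational transductions and contains all monotone one-counter languages.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:instances}
\leavevmode
\begin{enumerate}
\item[(i)] The logics $\PDL[\REG]$, $\PDL[\WS\cap\VPL]$ and $\PDL[\WS]$ have interpolation.
\item[(ii)] There is a dynamic logic with interpolation that is strictly more expressive than PDL and has an effective syntax and a decidable validity problem.
\item[(iii)] If a closed family $\Fam\supsetneq\WS$ is closed under all rational transductions, then $\PDL[\Fam]$ does not have interpolation.
\end{enumerate}
\end{theorem}

The last theorem does not assume (C1)--(C4), and it allows any restriction on tests.

\begin{theorem}\label{t:unique}
Let $\Fam$ be a family closed under complement, and let $\Lambda\subseteq\PDL[\Fam]$ be a dynamic logic that contains all test-free formulas of $\PDL[\Fam]$.
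Then $\Lambda$ has interpolation iff $\Lambda$ and PDL are equally expressive.
\end{theorem}

The proof of Theorem~\ref{t:main}(i) starts from an unsatisfiable conjunction $\phi\land\psi$ and has four steps.
\begin{enumerate}
\item[(1)] A trace leaves obligations for the future. We order traces by their obligations and obtain a wqo. (Lemma~\ref{l:order})
\item[(2)] Hence finitely many formulas in the common vocabulary separate all separable pairs of a $\phi$-trace and a $\psi$-trace. (Lemma~\ref{l:colours})
\item[(3)] Using these formulas as tests, one box says that $\psi$ can follow every path. So the witness of a diamond can be chosen to run through inseparable pairs. (Lemma~\ref{l:follow})
\item[(4)] The inseparable pairs then yield a model in which all types are correct. Thus every type containing $\phi$ is separable from every type containing $\psi$. (Lemma~\ref{l:joint})
\end{enumerate}

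\section{Well-structured Languages and Closed Families}\label{sec:languages}

The following facts are standard in the theory of better-quasi-orders~\cite{Nas68}.
We include the proofs for arrays of finite dimension.

\begin{lemma}\label{l:arrays}
Finite quasi-orders and $(\Nats,\le)$ are strong wqos.
So are subsets, monotone images, finite products and finite unions of strong wqos.
If a set $\mathcal F$ of languages is a strong wqo, then so are the set of all unions and the set of all intersections of subsets of $\mathcal F$.
\end{lemma}
\begin{proof}
A bad array in $\Nats$ would give the descending chain $f(0,\dots,n-1)>f(1,\dots,n)>\cdots$.
Bad arrays lift along monotone surjections.
For products, colour each $(n+1)$-tuple with a coordinate in which the inequality fails.
For unions, colour each $n$-tuple with a part containing its value.
In both cases Ramsey's theorem gives a bad array in one component.
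Finite quasi-orders are finite unions of singletons.

Let $f$ be a bad $n$-array of unions.
Choose $f'(i_0,\dots,i_n)\in\mathcal F$ included in $f(i_0,\dots,i_{n-1})$ but not in $f(i_1,\dots,i_n)$.
As $f'(i_1,\dots,i_{n+1})\subseteq f(i_1,\dots,i_n)$, the array $f'$ is bad.
For intersections, choose $f'(i_0,\dots,i_n)\in\mathcal F$ that includes $f(i_1,\dots,i_n)$ but not $f(i_0,\dots,i_{n-1})$.
As $f'(i_1,\dots,i_{n+1})$ does not include $f(i_1,\dots,i_n)$, again $f'$ is bad.
\end{proof}

Consider a labelled transition system whose states form a strong wqo, in which larger states simulate smaller ones and the final states are upward closed.
The language accepted from a state depends monotonically on the state, and each residual of the system's language is a union of such languages.
By Lemma~\ref{l:arrays} the system's language is well-structured.
This covers monotone one-counter languages and coverability languages of Petri nets.
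It also covers lossy channel systems, as the subword order is a better-quasi-order~\cite{Nas68}.

\begin{lemma}\label{l:closed}
The families $\REG$, $\WS$ and $\VPL$ are closed.
Moreover, $\WS$ is closed under all rational transductions, and for $\VPL$ the operations (C1)--(C4) are effective.
\end{lemma}
\begin{proof}
For $\REG$ this is classical.

For $\WS$ we describe the residuals and apply Lemma~\ref{l:arrays}.
For a transducer $T$, let $T_z$ be $T$ with initial state $z$.
Then
\begin{align*}
w^{-1}(L\cup K)&=w^{-1}L\cup w^{-1}K,\\
w^{-1}T(L)&=\textstyle\bigcup\{T_z(u^{-1}L)\mid T\text{ can reach $z$ reading $u$ and writing $w$}\},\\
w^{-1}\forall_\pi L&=\textstyle\bigcap\{\forall_\pi(u^{-1}L)\mid\pi(u)=w\},\\
w^{-1}(L/K)&=(w^{-1}L)/K.
\end{align*}
The maps $T_z$, $\forall_\pi$ and $(\cdot)/K$ are monotone, and $T$ has finitely many states.
The other operations in (C1) are rational transductions.

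For $\VPL$, a residual $u^{-1}L$ is accepted by keeping the stack left by $u$ in the finite control.
The rest of (C1) follows from~\cite{AM04}, and so does (C3), since $\forall_\pi L$ is the complement of the image of the complement.
For (C2), run the transducer and the automaton together.
Moves that write nothing do not touch the stack, so they can be removed as for finite automata.

For (C4), take a deterministic automaton for $L$.
Let $C$ be the set of its configurations from which some word of $K$ is rejected.
From a given configuration, run this automaton together with an automaton for $K$ that treats the inherited stack as empty.
This is a pushdown system, and membership in $C$ means that certain control states are reachable.
The configurations of a pushdown system from which given control states are reachable form an effectively regular set~\cite{BEM97}.
By storing states of a finite automaton next to its stack symbols, the automaton for $L$ can therefore keep track of whether it is in $C$.
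Accepting outside $C$ gives $L/K$.
\end{proof}

A \emph{list} over $\Sigma$ is a word $\lb v_1\rb\dots\lb v_k\rb$ with \emph{entries} $v_i\in\Sigma^*$.
Here and below $\lb$, $\rb$ and $\#$ are new letters.

\begin{lemma}\label{l:strong}
Let $\Fam$ be a closed family of wqo languages that is closed under all rational transductions.
Then $\Fam\subseteq\WS$.
\end{lemma}
\begin{proof}
For $L\in\Fam$, let $L'$ consist of the words $U\#V$ with lists $U,V$ such that for every entry $u$ of $U$ there is an entry $v$ of $V$ with $uv\in L$.
To see that $L'\in\Fam$, allow opening brackets to be marked.
The words $U\#V$ whose only mark is on an entry $u$ of $U$ that has such a $v$ form a rational transduction of $L$.
Add the regular set of words $U\#V$ whose marks are not a single mark in $U$, and apply (C3) to the map that forgets marks.

It now suffices to turn a bad $(n+1)$-array $f$ in $\Res(L)$, with $n\ge1$, into a bad $n$-array in $\Res(L')$.
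For an $n$-tuple $\bar\imath$, consider the residuals of $L$ not included in any $f(\bar\imath,k)$.
Let $U_{\bar\imath}$ list words whose residuals form a finite basis of this set.

Take $i_0<\dots<i_n$ and put $\bar\imath=(i_0,\dots,i_{n-1})$, $\bar\jmath=(i_1,\dots,i_n)$ and $R=f(i_0,\dots,i_n)$.
For each entry $u$ of $U_{\bar\imath}$ choose a word in $u^{-1}L\setminus R$, and let $V$ list these words.
Then $U_{\bar\imath}\#V\in L'$.
As $f$ is bad, $R$ is not included in any $f(\bar\jmath,k)$, so $u^{-1}L\subseteq R$ for some entry $u$ of $U_{\bar\jmath}$.
Hence $U_{\bar\jmath}\#V\notin L'$.
So $\bar\imath\mapsto(U_{\bar\imath}\#)^{-1}L'$ is bad.
\end{proof}

\section{Joint Model and Proof of Interpolation}\label{sec:joint}

Throughout this section $\Fam$ is a closed family of wqo languages and $\phi,\psi\in\PDL[\Fam]$.
A letter, an atomic program or a formula of $\PDL[\Fam]$ is \emph{shared} iff it only uses $\voc(\phi)\cap\voc(\psi)$.

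\begin{definition}
Let $h$ be a $\phi$-trace with last type $t$.
The class $\Mod(h)$ consists of the pointed models $(\M,x)$ of type $t$ such that $hv\notin\Inc_\phi$ whenever $tv$ is the trace of a path from $x$ under the true types.
We write $h\le h'$ iff $h$ and $h'$ have the same last type and $h^{-1}\Inc_\phi\subseteq h'^{-1}\Inc_\phi$.
The same definitions apply to $\psi$-traces.
\end{definition}

The following facts are immediate from the definition and Lemma~\ref{l:label}.
\begin{enumerate}
\item[(M1)] Every pointed model of type $t$ is in $\Mod(t)$.
\item[(M2)] If $\Mod(h)$ is nonempty, then $h\notin\Inc_\phi$.
\item[(M3)] If $(\M,x)\in\Mod(h)$ and a path from $x$ to $y$ has trace $tv$, then $(\M,y)\in\Mod(hv)$.
\item[(M4)] If $h\le h'$, then $\Mod(h')\subseteq\Mod(h)$.
\end{enumerate}

\begin{lemma}\label{l:order}
The relation $\le$ is a wqo on $\phi$-traces, and every upward closed set of $\phi$-traces belongs to $\Fam$.
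The same holds for $\psi$.
\end{lemma}
\begin{proof}
The traces that refute $[L]\chi$ are the image of $L$ under the following visible transducer.
It writes a type at the start and after each atomic program, copies atomic programs, and erases tests of formulas in the type it wrote last.
It accepts if $\chi$ is not in that type.
By (C2) and (C1) we get $\Inc_\phi\in\Fam$.
So $\Inc_\phi$ is a wqo language, and as there are finitely many types, $\le$ is a wqo.

An upward closed set is therefore a finite union of sets $\{h'\mid h\le h'\}$.
Each of these is the intersection of $\Inc_\phi/(h^{-1}\Inc_\phi)$ with the regular set of traces that end in the same type as $h$.
Now apply (C4) and (C1).
\end{proof}

From now on $h$ is a $\phi$-trace and $g$ is a $\psi$-trace.
A shared formula \emph{separates} $(h,g)$ iff it is true throughout $\Mod(h)$ and false throughout $\Mod(g)$.
If no shared formula does, then $(h,g)$ is \emph{inseparable}.
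In that case both classes are nonempty and the last types of $h$ and $g$ agree on shared letters, because otherwise $\bot$, $\top$ or a literal would separate the pair.

\begin{lemma}\label{l:colours}
There is a finite set of shared formulas, called \emph{colours}, such that every pointed model satisfies exactly one colour, and $(h,g)$ is inseparable whenever a member of $\Mod(h)$ and a member of $\Mod(g)$ have the same colour.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:order} the set of separable pairs has a finite basis.
Let $\Theta$ contain one separating formula for each pair in the basis.
By (M4) every separable pair is separated by a member of $\Theta$.
As colours take the conjunctions that contain, for each $\theta\in\Theta$, either $\theta$ or $\lnot\theta$.
\end{proof}

The next lemma is the central step, and the only place where we introduce tests.

\begin{lemma}\label{l:follow}
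Let $(h,g)$ be inseparable.
Then there is $(\M,x)\in\Mod(h)$ with the following property.
For every path $x\rel{a_1}x_1\rel{a_2}\dots\rel{a_n}x_n$ along shared programs, where $x_i$ has $\phi$-type $t_i$, there are $\psi$-types $t'_1,\dots,t'_n$ such that
\[ (h\,a_1t_1\dots a_it_i,\ \ g\,a_1t'_1\dots a_it'_i) \]
is inseparable for all $i\le n$.
The same holds with the roles of $\phi$ and $\psi$ exchanged.
\end{lemma}
\begin{proof}
For a colour $c$, let $N_c$ be the set of $\psi$-traces $g'$ such that no member of $\Mod(g')$ has colour $c$.
It is upward closed by (M4), so $N_c\in\Fam$ by Lemma~\ref{l:order}.

Treat pairs $(c,t')$ of a colour and a $\psi$-type as internal letters.
Let $E$ be the set of words
\[ a_1(c_1,t'_1)\dots a_n(c_n,t'_n) \]
with shared $a_i$ such that $g\,a_1t'_1\dots a_it'_i\in N_{c_i}$ for some $i$ with $1\le i\le n$.
We obtain $E$ from the languages $g^{-1}N_c$ by adding colours so that the last one is $c$, appending arbitrary suffixes, restricting to words of the displayed shape, and taking the union over $c$.
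Hence $E\in\Fam$ by (C1) and (C2).
Let $\pi$ fix the shared programs and send $(c,t')$ to the test $c?$, and put
\[ K:=\forall_\pi E. \]
By (C3), $[K]\bot$ is a shared formula.
Every word in $K$ has the form $a_1\,c_1?\dots a_n\,c_n?$.

We claim that $[K]\bot$ holds throughout $\Mod(g)$.
Take a member of $\Mod(g)$ and a path from its point along shared programs $a_i$, with colours $c_i$ and true $\psi$-types $t'_i$.
By (M3) its $i$-th state is in $\Mod(g\,a_1t'_1\dots a_it'_i)$, so this trace is not in $N_{c_i}$.
Thus $a_1\,c_1?\dots a_n\,c_n?$ has a preimage outside $E$ and is not in $K$.
This proves the claim.

As $\lnot[K]\bot$ does not separate $(h,g)$, some $(\M,x)\in\Mod(h)$ satisfies $[K]\bot$.
Take a path from $x$ as in the statement, and let $c_i$ be the colour of $x_i$.
Then $a_1\,c_1?\dots a_n\,c_n?\notin K$.
So there are $t'_1,\dots,t'_n$ such that, for each $i\ge1$, some member of $\Mod(g\,a_1t'_1\dots a_it'_i)$ has colour $c_i$.
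By (M3), $(\M,x_i)$ is a member of $\Mod(h\,a_1t_1\dots a_it_i)$ with the same colour.
By Lemma~\ref{l:colours} the pair is inseparable.
The argument is symmetric in $\phi$ and $\psi$, because shared formulas are closed under negation.
\end{proof}

\begin{definition}
The \emph{joint model} $\mathcal J$ has as states all inseparable pairs $(h,g)$, all $(h,-)$ with $\Mod(h)\ne\varnothing$, and all $(-,g)$ with $\Mod(g)\ne\varnothing$.
It has the following edges, whenever both ends are states:
\[
\begin{array}{ll}
(h,g)\rel{a}(hat,\,gat') & \text{for shared $a$},\\
(h,g)\rel{a}(hat,\,-) & \text{for $a\in\voc(\phi)\setminus\voc(\psi)$},\\
(h,-)\rel{a}(hat,\,-) & \text{for $a\in\voc(\phi)$},
\end{array}
\]
and the edges symmetric to the last two lines.
A letter is true at a state iff it belongs to the last type of one of the components.
\end{definition}

\begin{lemma}\label{l:joint}
In $\mathcal J$, the $\phi$-type of $(h,g)$ is the last type of $h$, and its $\psi$-type is the last type of $g$.
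\end{lemma}
\begin{proof}
By symmetry we only treat $\phi$.
The states whose first component is a trace are closed under the programs in $\voc(\phi)$.
Label each of them with the last type of that trace.
We check the conditions of Lemma~\ref{l:label} on this part of $\mathcal J$.
\begin{itemize}
\item (L1) holds because inseparable pairs agree on shared letters.
\item For (L2), a path with trace $tv$ from a state with first component $h$ ends in a state with first component $hv$.
By (M2), $hv$ is not inconsistent, so neither is its suffix $tv$.
\item For (L3), take a state $(h,g)$ and a subformula $[L]\chi$ missing from the last type of $h$.
Take $(\M,x)$ from Lemma~\ref{l:follow}.
Some path from $x$ has a trace that refutes $[L]\chi$.
By Lemma~\ref{l:follow}, the longest prefix of this path that uses only shared programs can be copied into $\mathcal J$ through inseparable pairs.
If the path continues, then its next program is not in $\voc(\psi)$, and by (M3) the rest can be copied through states $(h',-)$.
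The copy has the same trace.
For a state $(h,-)$, take any member of $\Mod(h)$ and copy the whole path using (M3).
\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
It suffices to find an interpolant for $\phi\to\lnot\psi$ when $\phi\land\psi$ is unsatisfiable.
Let $t$ be a $\phi$-type containing $\phi$ and $t'$ a $\psi$-type containing $\psi$.
If $(t,t')$ were inseparable, then it would satisfy $\phi\land\psi$ by Lemma~\ref{l:joint}.
So some shared $\theta_{t,t'}$ separates it.
By (M1), the formula $\bigvee_{t\ni\phi}\bigwedge_{t'\ni\psi}\theta_{t,t'}$ is an interpolant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:instances}(i) and (ii)]
Intersections of closed families are closed, so (i) follows from Lemma~\ref{l:closed} and Theorem~\ref{t:main}(i).

For (ii), let $\Fam$ be the least closed family containing the language $W\subseteq\{a,b\}^*$ from the introduction.
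As $W\in\WS\cap\VPL$, we have $\Fam\subseteq\WS\cap\VPL$, so $\PDL[\Fam]$ has interpolation.
Write its programs as terms built from $W$ and finite automata by (C1)--(C4).
By Lemma~\ref{l:closed} these terms translate effectively into visibly pushdown automata, so validity is decidable by~\cite{LLS07}.
On models that are single finite paths, $\dia{W}[\{a,b\}]\bot$ defines the non-regular language $W$.
PDL translates into monadic second-order logic and so defines only regular languages there.
\end{proof}

\section{Countermodels and Proofs}\label{sec:counter}

A \emph{counterexample} is a pair of test-free formulas $\phi,\psi$ such that $\phi\to\lnot\psi$ is valid but has no interpolant even in $\PDL[\ALL]$.
No dynamic logic that contains a counterexample has interpolation.
All our counterexamples use the following observation.

\begin{lemma}\label{l:edge}
Let $y$ and $y'$ be states of the same $\theta$-type such that, for each $a$, every $a$-successor of $y'$ is an $a$-successor of $y$.
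Add some edges $x\rel{a}y'$ where $x\ne y'$ and $x\rel{a}y$ is already present.
Then no $\theta$-type changes.
\end{lemma}
\begin{proof}
The old labelling still satisfies (L1) and (L3).
In a path of the new model, replace $y'$ by $y$ whenever it is entered by a new edge.
This gives an old path with the same trace, so (L2) holds as well.
\end{proof}

\subsection{Languages together with their complements}

Fix a finite set $\Delta$ of atomic programs.
The \emph{fan model} has three disjoint kinds of states: words $u\in\Delta^*$, \emph{centres} $X\subseteq\Delta^+$, and \emph{tails} $\hat v$ for $v\in\Delta^*$.
Its root is the empty word, and its edges are
\[ u\rel{a}ua,\qquad X\rel{a}\hat v\ \text{ for } av\in X,\qquad \widehat{av}\rel{a}\hat v. \]
The letter $q$ holds exactly at the centres, and $p$ exactly at $\hat\varepsilon$.
To \emph{attach} $X$ at a word $ua$ means to add the edge $u\rel{a}X$.

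\begin{lemma}\label{l:fan}
Let $I$ be infinite, and let $U_n\in\Delta^+$ and $X_n\subseteq\Delta^+$ for $n\in I$.
Let $J\subseteq I^2$ contain $(n,m)$ or $(m,n)$ whenever $n\ne m$.
Let $\T$ be the fan model with $X_n\cup X_m$ attached at $U_n$ for all $(n,m)\in J$, and let $\T_n$ be $\T$ with $X_n$ also attached at $U_n$.
Then for every $\theta\in\PDL[\ALL]$ there is an $n$ such that the roots of $\T$ and $\T_n$ agree on $\theta$.
\end{lemma}
\begin{proof}
There are finitely many $\theta$-types, so for some $(n,m)\in J$ the centres $X_n$ and $X_m$ have the same type $t$.
In the submodel of centres and tails, label $X_n\cup X_m$ with $t$ and all other states with their true types.
No edge of this submodel enters a centre.
The traces from $X_n\cup X_m$ are exactly those from $X_n$ together with those from $X_m$.
By Lemma~\ref{l:label}, $X_n\cup X_m$ has type $t$.
Now apply Lemma~\ref{l:edge} with $y=X_n\cup X_m$ and $y'=X_n$.
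\end{proof}

\begin{lemma}\label{l:complement}
Let $L\subseteq\Delta^*$ be non-regular.
Then there is a counterexample whose only non-regular programs are $L$ and $\Delta^*\setminus L$.
\end{lemma}
\begin{proof}
Put
\begin{align*}
\phi&:=[\Delta^*\setminus L]\lnot s\ \land\ \dia{\Delta^*}\big(q\land[\Delta^*](p\to s)\big),\\
\psi&:=[L]\lnot r\ \land\ [\Delta^*]\big(q\to\dia{\Delta^*}(p\land r)\big).
\end{align*}
In a model of both formulas some word leads to a state that satisfies $s\land r$.
This word can be neither in $L$ nor outside it.
So $\phi\land\psi$ is unsatisfiable.

As $L$ has infinitely many residuals, there are nonempty words $U_n$ for $n\in\Nats$ such that the sets $X_n:=U_n^{-1}L\setminus\{\varepsilon\}$ are pairwise distinct.
Define $\T$ and $\T_n$ as in Lemma~\ref{l:fan}, with $J:=\{(n,m)\mid X_m\not\subseteq X_n\}$.

In the unravelling of $\T$, make $r$ true at the nodes whose address is outside $L$.
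Then $\psi$ holds, because every centre attached at $U_n$ contains a word outside $X_n$.
In the unravelling of $\T_n$, make $s$ true at the nodes whose address is in $L$.
Then $\phi$ holds, as witnessed by $X_n$.
An interpolant would thus be false at the root of $\T$ and true at the root of every $\T_n$, contradicting Lemma~\ref{l:fan}.
\end{proof}

To prove Theorem~\ref{t:unique} we also need that interpolation forces all tests to be expressible.
As in~\cite{Gat26}, one formula propagates fresh letters forwards and the other propagates them backwards.

\begin{lemma}\label{l:least}
If a dynamic logic $\Lambda$ has interpolation, then every PDL formula has an equivalent in $\Lambda$ with no additional vocabulary.
\end{lemma}
\begin{proof}
By induction it suffices to treat $\dia{L}\chi$, where $L$ is regular and $\chi$ and the tested formulas are in $\Lambda$.
Let $\Sigma$ be the set of atomic programs of $L$.
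Let $C$ be the set of conjunctions that fix the truth values of $\chi$ and of the tested formulas.
As $L$ is regular, there are a finite set $Z$, an element $z_0\in Z$, a map $\delta\colon Z\times C\times\Sigma\to Z$ and a set $F\subseteq Z\times C$ with the following property.
The formula $\dia{L}\chi$ holds at $x_0$ iff there is a path $x_0\rel{a_1}\dots\rel{a_n}x_n$, with $x_i\models c_i\in C$, whose run $z_{i+1}=\delta(z_i,c_i,a_{i+1})$ ends with $(z_n,c_n)\in F$.
With fresh letters $r_z$ and $s_z$, put
\begin{align*}
\phi&:=\bigwedge_{z\ne z_0}\lnot r_z\ \land\ \dia{\Sigma^*}\bigvee_{(z,c)\in F}(r_z\land c)\ \land\ [\Sigma^*]\bigwedge_{a,z'}\Big(\dia{a}r_{z'}\to\bigvee_{\delta(z,c,a)=z'}(r_z\land c)\Big),\\
\psi&:=s_{z_0}\ \land\ [\Sigma^*]\bigwedge_{(z,c)\in F}\lnot(s_z\land c)\ \land\ [\Sigma^*]\bigwedge_{z,c,a}\big(s_z\land c\to[a]s_{\delta(z,c,a)}\big).
\end{align*}
Both formulas are in $\Lambda$.
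Going backwards along the witness of its diamond, we see that $\phi$ implies $\dia{L}\chi$.
Going forwards along any path, we see that $\psi$ implies $\lnot\dia{L}\chi$.
So $\phi\to\lnot\psi$ has an interpolant $\theta\in\Lambda$, which contains no fresh letter.

Now unravel any pointed model.
If $\dia{L}\chi$ holds, then we make $\phi$ true by putting $r_{z_i}$ at the $i$-th node of one witnessing path, and nowhere else.
Otherwise we make $\psi$ true by putting at each node the letter $s_z$ for the state $z$ of the run that reaches it.
Hence $\theta$ is equivalent to $\dia{L}\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unique}]
Suppose $\Lambda$ has interpolation.
Every language in $\Fam$ can be renamed to one over atomic programs, so $\Fam=\REG$ by Lemma~\ref{l:complement}.
Hence $\Lambda$ is contained in PDL, and the two are equally expressive by Lemma~\ref{l:least}.
The converse holds because PDL has interpolation.
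\end{proof}

\subsection{Families with monotone counters}

\begin{lemma}\label{l:counter}
Let $\Fam$ be closed under all rational transductions and contain all monotone one-counter languages.
If some $L\in\Fam$ is not a wqo language, then $\PDL[\Fam]$ contains a counterexample.
\end{lemma}
\begin{proof}
We may assume that the alphabet $\Sigma$ of $L$, and also $\Delta:=\Sigma\cup\{\lb,\rb,\#\}$, consist of atomic programs.
There are words $u_n$, and $v_{n,m}$ for $n<m$, with $u_nv_{n,m}\in L$ and $u_mv_{n,m}\notin L$.
The $u_n$ are pairwise distinct.
Put $U_n:=u_n\#$, and for $m\ge1$ let $V_m$ be the list with entries $v_{0,m},\dots,v_{m-1,m}$.
The language
\[ H:=\{u\#V\mid V\text{ is a list with an entry $v$ such that }uv\in L\} \]
is a rational transduction of $L$.
We have $U_nV_m\in H$ for $n<m$, and $U_nV_n\notin H$.

We first simulate a diamond for an arbitrary language $K\subseteq\Delta^*$.
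Number the letters of $\Delta$ from $1$ to $|\Delta|$, and define a bijection $\val\colon\Delta^*\to\Nats$ by $\val(\varepsilon)=0$ and $\val(wa)=|\Delta|\cdot\val(w)+a$.
Let $f_K(\val(w))$ be $\val(w)+1$ if $w\in K$ and $\val(w)$ otherwise.
This function is monotone.
So for a new atomic program $d$,
\[ C^d_K:=\{wd^k\mid w\in\Delta^*,\ k\le f_K(\val(w))\} \]
is a monotone one-counter language.
Put
\[ D^{d,r}_K(\chi):=\dia{C^d_K}r\ \land\ [C^d_\varnothing]\lnot r\ \land\ [\Delta^*](\dia{d}\top\to\chi). \]
This formula implies that some $w\in K$ leads to a $\chi$-state from which $d^{\val(w)+1}$ leads to an $r$-state.

Let $F(k)$ be the maximum of $0$ and all numbers $\val(V_m)+1$ such that $m\le n$ for some $n$ with $\val(u_n)\le k$.
Then $F$ is monotone, so with another new atomic program $e$,
\[ G:=\{u\#Ve^k\mid u\in\Sigma^*,\ V\text{ a list},\ k\le F(\val(u))\} \]
is a monotone one-counter language.
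Let $A:=\{U_n\mid n\ge0\}$ and $B:=\{V_m\mid m\ge1\}$, and put
\begin{align*}
\phi&:=[H]\lnot s\ \land\ D^{d,r}_A\big(q\land[\Delta^*](p\to s)\big),\\
\psi&:=[G]\lnot r'\ \land\ [\Delta^*]\big(q\to D^{e,r'}_B(p)\big).
\end{align*}

Suppose both hold.
By $\phi$, some $U_n$ leads to a state satisfying $q\land[\Delta^*](p\to s)$.
By $\psi$, from there some $V_m$ leads to a $p$-state, and then $e^{\val(V_m)+1}$ leads to an $r'$-state.
The $p$-state satisfies $s$, so $U_nV_m\notin H$ and hence $m\le n$.
But then $U_nV_me^{\val(V_m)+1}\in G$, contradicting $[G]\lnot r'$.
So $\phi\land\psi$ is unsatisfiable.

As the $V_m$ are pairwise distinct, there is an infinite set $I$ of positive integers with $\val(V_m)\ge F(\val(u_n))$ for all $n<m$ in $I$.
Define $\T$ and $\T_n$ as in Lemma~\ref{l:fan}, with $X_n:=\{V_n\}$ and $J:=\{(n,m)\in I^2\mid n<m\}$.

In the unravelling of $\T$, each $q$-node is a copy of some centre $\{V_n,V_m\}$ with address $U_n$, where $n<m$.
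Extend its branch $V_m$ by an $e$-chain of length $\val(V_m)+1$, and make $r'$ true at the end.
By the choice of $I$ the address of this end is not in $G$, so $\psi$ holds.
In the unravelling of $\T_n$, take the copy of the centre $\{V_n\}$.
Give it a $d$-chain of length $\val(U_n)+1$ with $r$ true at the end, and make $s$ true at the end of its branch $V_n$.
As $U_nV_n\notin H$, the formula $\phi$ holds.

These additions do not affect the common vocabulary $\Delta\cup\{p,q\}$.
So an interpolant would contradict Lemma~\ref{l:fan}.
\end{proof}

\subsection{Visibly pushdown programs}

For visibly pushdown languages we do not need counters, because a bad sequence of residuals can be chosen periodic.
A \emph{countdown} for $L$ consists of words $u_1,u_2,u_3,w,v_1,v_2,v_3$ such that for all $n,j\in\Nats$
\[ u_1u_2^{\,n}u_3\,w^n\,v_1v_2^{\,j}v_3\in L
\qquad\text{and}\qquad
u_1u_2^{\,n+j+1}u_3\,w^n\,v_1v_2^{\,j}v_3\notin L. \]
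The cases $j=0$ and $n\in\{0,1\}$ show that $u_2$ and $w$ are nonempty.

For example, $\{a^nb^m\mid m=n\}$ and $\{a^nb^m\mid m\ge n\}$ have the countdown with $u_2=a$, $w=b$ and all other words empty.
For $\{a^nb^m\mid m\ne n\}$ take in addition $v_1=v_2=b$.

\begin{lemma}\label{l:countdown}
If a language $L$ over a set $\Sigma$ of atomic programs has a countdown, then there is a counterexample whose only non-regular program is $L$.
\end{lemma}
\begin{proof}
Put
\begin{align*}
\phi&:=[L]\lnot s\ \land\ \dia{u_1u_2^*u_3}\big(q\land[w^*](p\to\dia{v_1v_2^*v_3}s)\big),\\
\psi&:=[\Sigma^*](q\to r)\ \land\ [\Sigma^*]\big(r\to p\land\dia{w}r\big).
\end{align*}
Suppose both hold, and let $u_1u_2^nu_3$ witness the outer diamond of $\phi$.
By $\psi$ we can continue with $w^n$ to a $p$-state, and by $\phi$ with some $v_1v_2^jv_3$ to an $s$-state.
The whole word is in $L$, a contradiction.

Define a model $\M$ with a root $\rho$ and states $(k,i)$ for $k\in\Nats\cup\{\infty\}$ and $i\in\{0,1\}$.
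For every $a\in\Sigma$ it has the edges
\[ \rho\rel{a}\rho,\qquad \rho\rel{a}(\infty,1),\qquad (k,i)\rel{a}(l,0)\ \text{ if $l<k$ or $l=k\in\{0,\infty\}$}. \]
The letter $p$ holds exactly at the states $(k,i)$ with $k>0$, and $q$ exactly at those with $i=1$.
Making $r$ true at $(\infty,0)$ and $(\infty,1)$ gives $\rho\models\psi$.

For finite $k\ge1$, let $\M_k$ have the additional edges $\rho\rel{a}(k,1)$ for all $a\in\Sigma$.
In its unravelling, make $s$ true at the nodes whose address is outside $L$.
The word $u_1u_2^{k+1}u_3$ leads to a copy of $(k,1)$.
If $w^n$ leads from there to a $p$-node, then $n\le k$.
Every word can be executed from every node, and $v_1v_2^{k-n}v_3$ leads from that $p$-node to an address outside $L$.
So $\phi$ holds at the root.

It remains to show that each $\theta\in\PDL[\ALL]$ has the same value at $\rho$ in $\M$ and in some $\M_k$.
By Lemma~\ref{l:edge} it suffices to show that, for each formula, $(k,i)$ and $(\infty,i)$ agree on it for both $i$ and all large finite $k$.
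We use induction, and only the case $[K]\chi$ needs an argument.
Let $k_0\ge1$ be large enough for $\chi$ and all tests of $K$.

If the box fails at $(k,i)$ with $k\ge k_0$, then it fails at $(\infty,i)$, because we can replace the first state of a refuting path.
Conversely, suppose it fails at $(\infty,i)$ along a path of length $n$.
This path starts with some states whose first coordinate is $\infty$, and all later first coordinates are at most some finite $l$.
For any $k>\max(k_0,l)+n$, replace the occurrences of $\infty$ by $k,k-1,k-2,\dots$
The result is a refuting path from $(k,i)$.
\end{proof}

In particular, every dynamic logic that allows $[\{a^nb^n\mid n\in\Nats\}]$ as a modality lacks interpolation.
This includes context-free PDL and $\PDL[\VPL]$.

The next proof encodes a sequence of finite words by one infinite word, a technique from the theory of automatic structures~\cite{KL10,BGLZ22}.

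\begin{lemma}\label{l:vpl}
If $L\in\VPL$ is not a wqo language, then $L$ has a countdown.
\end{lemma}
\begin{proof}
\emph{Codes.}
Fix a complete deterministic automaton for $L$.
Every word $u$ factors as $e\,d_k\dots d_1$, where $e$ has no unmatched call and each $d_i$ is a call followed by a well-matched word.
Every word $v$ factors as $b_1\dots b_m\,e'$, where each $b_i$ is a well-matched word followed by a return and $e'$ has no unmatched return.

Whether $uv\in L$ depends only on the following finite data about these blocks.
For $e$ it is the state reached from the initial configuration.
For $d_i$ it is the symbol pushed and the state reached, from each state.
For $b_i$ it is the state reached from each state and each top symbol or empty stack.
For $e'$ it is the set of states from which it is accepted.
Choose finitely many representatives for the blocks of each kind and treat them as letters.
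We call $d_1\dots d_ke$ a \emph{left code} and $b_1\dots b_me'$ a \emph{right code}.

A deterministic finite automaton $\mathcal A$ that reads both codes in parallel, padded with blanks, can decide whether $uv\in L$.
At first it stores the state transformation of the well-matched word $d_i\dots d_1b_1\dots b_i$.
If the left code ends no later than the right one, it continues forwards with the current state and an empty stack.
Otherwise it continues backwards through $u$, storing the states from which the suffix seen so far is accepted.
We let $\mathcal A$ ignore pairs of blanks and remember whether the right code has ended.

\emph{A periodic bad sequence.}
Call a sequence of left codes $\ell_0,\ell_1,\dots$ \emph{bad} iff for all $n<m$ some right code is accepted with $\ell_n$ and rejected with $\ell_m$.
By assumption there is such a sequence, and its members are distinct.
By K\"onig's lemma we can pass to a subsequence with $\ell_n=\beta_0\dots\beta_{n-1}\alpha_n$ and $|\alpha_n|=|\beta_n|>0$.
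Encode it by the infinite word with the two tracks $\alpha_0\alpha_1\dots$ and $\beta_0\beta_1\dots$ and with marks between the factors.

The words that encode a bad sequence in this way are definable in monadic second-order logic.
Every satisfiable sentence of this logic over infinite words has an ultimately periodic model~\cite{Buc62}.
Keeping one code in each period of such a model, we obtain a bad sequence $\ell_n=\gamma\beta^n\alpha$ with $|\alpha|\le|\beta|$.

\emph{Pumping.}
Let $\mathcal A$ have $N$ states and put $P:=(N^2+2)!$.
Take a right code that is accepted with $\ell_P$ and rejected with $\ell_{2P}$, and pad all three codes to the same length.
Consider the pair of states of the two runs after $|\gamma\beta^i|$ letters.
This pair repeats within $N^2$ steps for $0\le i\le P$.
It also repeats within $N^2$ steps for $P+1\le i\le2P$, where $\ell_P$ has already ended.
In both loops the number of copies of $\beta$ divides $P$, and neither loop contains the last letter of the right code.

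Repeat the first loop so as to add $nP$ copies of $\beta$, and the second so as to add $jP$ copies.
The resulting right code is accepted with $\ell_{(n+1)P}$ and rejected with $\ell_{(n+j+2)P}$.
It decodes to a word $v_0w^nv_1v_2^jv_3$, and $\ell_{(n+1)P}$ decodes to a word $u_1u_2^nu'$, where the factors do not depend on $n$ and $j$.
With $u_3:=u'v_0$ we have a countdown.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii) and Theorem~\ref{t:instances}(iii)]
Suppose some $L\in\Fam$ is not a wqo language.
After renaming, its letters are atomic programs.
Then $\PDL[\Fam]$ contains a counterexample, by Lemmas~\ref{l:vpl} and~\ref{l:countdown} in the first case of Theorem~\ref{t:main}(ii), and by Lemma~\ref{l:counter} in the second.

Now let $\Fam$ be as in Theorem~\ref{t:instances}(iii).
It contains all monotone one-counter languages, because $\WS$ does.
By Lemma~\ref{l:strong} it contains a language that is not a wqo language, so Lemma~\ref{l:counter} applies.
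\end{proof}

\section{Methodology}\label{sec:method}

The proofs and the text were produced by a language model.
They have not been checked in Lean or any other proof assistant.

Unlike the tableau method of~\cite{Bor26}, our proof does not by itself compute interpolants, because the finite basis in Lemma~\ref{l:colours} is not obtained effectively.
In the decidable logic of Theorem~\ref{t:instances}(ii) an interpolant can be found by enumerating candidates, but we have no bound on its size.

We have not classified all families.
Theorem~\ref{t:main}(i) uses the closure conditions, and its converse is proved only in the two stated settings.
In particular, we do not know whether PDL over the family of all visibly pushdown wqo languages has interpolation.

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{BGLZ22}

\bibitem[AM04]{AM04}
Rajeev Alur and P.~Madhusudan.
Visibly pushdown languages.
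\emph{STOC}, 2004, pp.~202--211.

\bibitem[BEM97]{BEM97}
Ahmed Bouajjani, Javier Esparza and Oded Maler.
Reachability analysis of pushdown automata: application to model-checking.
\emph{CONCUR}, 1997, pp.~135--150.

\bibitem[BGLZ22]{BGLZ22}
Pascal Bergstr\"a\ss er, Moses Ganardi, Anthony W. Lin and Georg Zetzsche.
Ramsey quantifiers over automatic structures: complexity and applications to verification.
\emph{LICS}, 2022.

\bibitem[BL21]{BL21}
Florian Bruse and Martin Lange.
A decidable non-regular modal fixpoint logic.
\emph{CONCUR}, 2021.

\bibitem[Bor+26]{Bor26}
Manfred Borzechowski, Malvin Gattinger, Helle Hvid Hansen, Revantha Ramanayake, Francisco Trucco Dalmas and Yde Venema.
Propositional Dynamic Logic has Craig Interpolation: a tableau-based proof.
\emph{Logical Methods in Computer Science}, 2026. arXiv:2503.13276.

\bibitem[B\"uc62]{Buc62}
J.~Richard B\"uchi.
On a decision method in restricted second order arithmetic.
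\emph{Logic, Methodology and Philosophy of Science}, Stanford University Press, 1962, pp.~1--11.

\bibitem[Cat05]{Cat05}
Balder ten Cate.
Interpolation for extended modal languages.
\emph{Journal of Symbolic Logic} 70(1), 2005.

\bibitem[Cze+18]{Cze18}
Wojciech Czerwi\'nski, S\l awomir Lasota, Roland Meyer, Sebastian Muskalla, K.~Narayan Kumar and Prakash Saivasan.
Regular separability of well-structured transition systems.
\emph{CONCUR}, 2018. arXiv:1702.05334.

\bibitem[DH00]{DH00}
Giovanna D'Agostino and Marco Hollenberg.
Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and \L o\'s--Tarski.
\emph{Journal of Symbolic Logic} 65(1), 2000.

\bibitem[FL79]{FL79}
Michael J. Fischer and Richard E. Ladner.
Propositional dynamic logic of regular programs.
\emph{Journal of Computer and System Sciences} 18(2), 1979, pp.~194--211.

\bibitem[FS01]{FS01}
Alain Finkel and Philippe Schnoebelen.
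Well-structured transition systems everywhere!
\emph{Theoretical Computer Science} 256, 2001, pp.~63--92.

\bibitem[Gat26]{Gat26}
Malvin Gattinger.
Propositional Dynamic Logic without tests does not have Craig Interpolation.
2026. arXiv:2611.16759.

\bibitem[GC09]{GC09}
Am\'elie Gheerbrant and Balder ten Cate.
Craig interpolation for linear temporal languages.
\emph{Computer Science Logic}, 2009, pp.~287--301.

\bibitem[GM05]{GM05}
Dov M. Gabbay and Larisa Maksimova.
\emph{Interpolation and Definability: Modal and Intuitionistic Logics}.
Oxford University Press, 2005.

\bibitem[HPS83]{HPS83}
David Harel, Amir Pnueli and Jonathan Stavi.
Propositional dynamic logic of nonregular programs.
\emph{Journal of Computer and System Sciences} 26(2), 1983, pp.~222--243.

\bibitem[KL10]{KL10}
Dietrich Kuske and Markus Lohrey.
Some natural decision problems in automatic graphs.
\emph{Journal of Symbolic Logic} 75(2), 2010.

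\bibitem[KTV25]{KTV25}
Johannes Kloibhofer, Valentina Trucco Dalmas and Yde Venema.
Interpolation for Converse PDL.
2025. arXiv:2508.21485.

\bibitem[LLS07]{LLS07}
Christof L\"oding, Carsten Lutz and Olivier Serre.
Propositional dynamic logic with recursive programs.
\emph{Journal of Logic and Algebraic Programming} 73, 2007, pp.~51--69.

\bibitem[Nas68]{Nas68}
C.~St.~J.~A. Nash-Williams.
On better-quasi-ordering transfinite sequences.
\emph{Proceedings of the Cambridge Philosophical Society} 64, 1968, pp.~273--290.

\bibitem[Stu09]{Stu09}
Thomas Studer.
Common knowledge does not have the Beth property.
\emph{Information Processing Letters} 109(12), 2009, pp.~611--614.

\end{thebibliography}

\end{document}
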